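# How much does a denoiser lose by being a gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under white Gaussian noise the minimum mean square error (MMSE) estimator is a gradient field, and Gribonval showed that it even solves a penalized least squares problem. This is a common justification for imposing a variational form on denoisers. This paper determines what the gradient constraint costs when computation is limited: in dimension $n$, the worst-case loss in mean square error is a factor $n^{1/2\pm o(1)}$, in the following sense.

From *any* denoiser we build an explicit energy whose gradient is evaluated with polynomially many calls to that denoiser. At *every* signal, the risk of the resulting estimator is at most $O(\sqrt{n\log n})$ times that of the original denoiser at a slightly larger noise level, plus $O(1/n)$. The factor is dimension-free if the denoiser has a bounded Lipschitz constant. No black-box conversion achieves a smaller exponent. If one-way functions secure against polynomial-size circuits exist, neither does any efficiently computable gradient field, even one designed for the prior.

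Under the same assumption, there is a prior that can be denoised in polynomial time with vanishing error per sample, while no efficiently computable penalized least squares estimator, convex or not, asymptotically beats ridge regression. For energies with interactions of order at most $n^c$, both separations hold unconditionally.

## I. Introduction

We observe $Y=X+B\in\mathbb R^n$, where $B\sim\mathcal N(0,\mathbf I_n)$ is independent of the signal $X$. A *denoiser* is a measurable map $\psi:\mathbb R^n\to\mathbb R^n$. Its risks at noise variance $s$, for a signal $x$ and for a prior $P$, are

$$R_s(\psi,x):=\mathbb E\|\psi(x+\sqrt s B)-x\|^2,\qquad R_s(\psi,P):=\int R_s(\psi,x)\,dP(x),$$

where $\|\cdot\|$ is the Euclidean norm.

### A. Variational denoisers

Many denoisers are derived from a scalar function. Penalized least squares regression takes

$$\psi(y)\in\arg\min_x\ \tfrac12\|y-x\|^2+\phi(x), \tag{I.1}$$

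while energy-based, or gradient-step, denoisers take

$$\psi(y)=y-\nabla F(y). \tag{I.2}$$

The first form is a special case of the second (Lemma II.2). Neither restricts statistical performance. Indeed, the MMSE estimator satisfies (I.2) with $F=-\log p_Y$, and Gribonval [1] proved that it satisfies (I.1) with a suitable penalty $\phi_{\mathsf{MMSE}}$, whatever the prior.

### B. Limited computation

As noted in [1], the penalty $\phi_{\mathsf{MMSE}}$ need not be tractable, and it is natural to ask what happens when the estimator is confined to a smaller class. The class that matters in practice consists of the denoisers one can compute.

Many successful denoisers have a nonsymmetric Jacobian, so they are not of the form (I.2). This is the objection raised by Reehorst and Schniter [4] to the variational reading of regularization by denoising [3]. A common response is to build (I.2) or (I.1) into the architecture [5], [6], [7], and experiments suggest that little is lost by doing so [6], [8]. The theorem of [1] does not explain these experiments. It concerns the best of all denoisers, and says nothing about the best tractable one.

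### C. The price of the gradient constraint

We show that every denoiser can be efficiently converted into one of the form (I.2). Compared with the original denoiser at a slightly larger noise level, the conversion loses a factor of about $\sqrt n$. We also show that this exponent is optimal: unconditionally among black-box conversions, and among all efficient constructions if one-way functions exist. The obstruction involves neither convexity nor a Lipschitz bound on the denoiser. It uses only the fact that a gradient has zero circulation along a closed loop.

For *linear* denoisers, symmetry is known to be free [9]. Statistical barriers specific to *convex* penalties appear in [10], and computational barriers for diffusion sampling in [11]. We know of no earlier general conversion with a risk guarantee, and of no earlier computational separation between gradient and unrestricted denoisers.

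Several of our ingredients are borrowed. The energy is a truncation of the coupled bootstrap estimate of prediction error [12], [13], a relative of Stein's unbiased risk estimate [19]. Pseudorandom data accompanied by a short, fragile hint were used to prove hardness of robust classification [14], [15]. The loop argument is in the spirit of the Maxwell construction in coding theory [16].

## II. Main results

**Definition II.1.** A denoiser $\psi$ is *conservative* if (I.2) holds almost everywhere for some locally Lipschitz function $F:\mathbb R^n\to\mathbb R$.

The following standard fact (see [2] for its first part) shows that this class contains penalized least squares estimators.

**Lemma II.2.** *A denoiser $\psi$ is conservative in each of the following cases:*

1) *for every $y$, $\psi(y)$ is a global minimizer in (I.1), where $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is any function that is finite somewhere;*
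2) *$\phi$ is $C^1$, $\psi$ is locally Lipschitz, and for every $y$, $\psi(y)$ is a stationary point of the objective in (I.1).*

### A. Every denoiser can be made conservative

Let $n\ge2$. Given a denoiser $D$, a parameter $\delta\in(0,1]$ and a function $\rho:\mathbb R^n\to\mathbb R$, define

$$F_D(y):=\mathbb E_\xi\,\rho\Big(y-\frac{\xi}{\sqrt\delta}-D\big(y+\sqrt\delta\,\xi\big)\Big),\qquad \psi_D(y):=y-\nabla F_D(y), \tag{II.1}$$

where $\xi\sim\mathcal N(0,\mathbf I_n)$. Thus $F_D$ measures how well $D$ predicts one noisy copy of the signal from another.

We use two choices of $\rho$. The *quadratic* choice is $\rho(w)=\frac12\|w\|^2$. The *truncated* choice is

$$\rho(w)=\theta\Big(\frac{\|w\|^2-nv}{2}\Big),\qquad v:=1+\frac1\delta,\qquad A:=6v\sqrt{n\log n}. \tag{II.2}$$

Here $\theta(0)=0$, and $\theta'$ equals $1$ on $[-A,A]$, vanishes outside $[-2A,2A]$, and is interpolated linearly in between.

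**Theorem II.3.** *There is a universal constant $C$ such that the following holds for every denoiser $D$ and every signal $x\in\mathbb R^n$.*

1) *With the truncated choice, $F_D$ is $C^1$ and*
$$R_1(\psi_D,x)\le \frac C{\delta^2}\Big(\sqrt{n\log n}\;R_{1+\delta}(D,x)+\frac1n\Big).$$
*For every $y$, $q$ calls to $D$ yield an unbiased estimate of $\psi_D(y)$ with mean square error at most $C\delta^{-3}n^2(\log n)/q$.*

2) *With the quadratic choice, if $D$ has at most polynomial growth, then*
$$R_1(\psi_D,x)\le\frac{12}{\delta^2}R_{1+\delta}(D,x)+\frac1{2\delta}\operatorname{Var}\Big(\|D(x+\sqrt{1+\delta}\,B)-x\|^2\Big).$$
*In particular, if $D$ is $L$-Lipschitz, then*
$$R_1(\psi_D,x)\le\Big(\frac{12}{\delta^2}+\frac{4L^2}{\delta}\Big)R_{1+\delta}(D,x).$$

The proofs of Lemma II.2 and Theorem II.3 are in Appendix A. The construction uses no prior and no retraining, and its guarantees can be integrated against any prior.

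### B. The factor $\sqrt n$ cannot be avoided

We consider three ways of limiting computation.

**Definition II.4.**

1) A sequence of denoisers $\psi_n$ is *tractable* for priors $P_n$ if Boolean circuits of polynomial size, reading $Y$ with polynomially many bits, output $\hat\psi_n(Y)$ with $\mathbb E\|\hat\psi_n(Y)-\psi_n(Y)\|^2\le1$.
2) A denoiser has *order* at most $k$ if each of its coordinates is a finite sum of functions, each of which depends on at most $k$ entries of $y$ and is square integrable under the law of $Y$.
3) A *black-box conversion with $q$ calls* assigns a conservative denoiser $\psi^D$ to each denoiser $D$. It comes with a single randomized procedure that, for all $D$ and $y$, estimates $\psi^D(y)$ with mean square error at most $1$ from at most $q$ evaluations of $D$. Its other computations are unrestricted.

Tractability is required only on average over the observations, and the energy or penalty itself need not be computable. Denoisers of order $k$ arise from polynomial energies of degree $k$, from Markov random field energies with cliques of size $k$, and from convolutional energies with receptive fields of $k$ samples. By Theorem II.3, the truncated energy gives a black-box conversion with polynomially many calls.

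**Theorem II.5.** *Fix $\varepsilon\in(0,1/4]$. There are priors $P_n^{(1)},P_n^{(2)}$ and denoisers $D_n^{(1)},D_n^{(2)}$, implementable by polynomial-size circuits, such that uniformly in $0<s\le2$,*

$$R_s(D_n^{(1)},P_n^{(1)})=O(n^{\varepsilon}),\qquad R_s(D_n^{(2)},P_n^{(2)})=O(n^{2/3+\varepsilon}), \tag{II.3}$$

*while conservative denoisers $\psi_n^{(1)},\psi_n^{(2)}$ satisfy*

$$R_1(\psi_n^{(1)},P_n^{(1)})\ge\big(\tfrac13-o(1)\big)\sqrt n,\qquad R_1(\psi_n^{(2)},P_n^{(2)})\ge\big(\tfrac12-o(1)\big)n. \tag{II.4}$$

*This holds in each of the following two settings, with priors depending on the setting:*

1) *one-way functions secure against polynomial-size circuits exist, and $\psi_n^{(j)}$ is any conservative sequence that is tractable for $P_n^{(j)}$;*
2) *with no assumption, $\psi_n^{(j)}$ is any conservative sequence of order at most $n^{\varepsilon/5}$. In this setting $D_n^{(1)}$ has bounded order and $D_n^{(2)}$ has order $O(\log n)$.*

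**Theorem II.6.** *Fix $\varepsilon\in(0,1/4]$. For every sequence of black-box conversions with at most $\exp(n^{\varepsilon/3})$ calls, there are priors $P_n$ and denoisers $D_n$ such that*

$$\sup_{0<s\le2}R_s(D_n,P_n)=O(n^\varepsilon),\qquad R_1(\psi^{D_n},P_n)\ge\big(\tfrac13-o(1)\big)\sqrt n .$$

The priors are described in Section III, and the proofs are in Appendices B and C.

*Remark II.1.* The bounds for $P_n^{(1)}$ differ by a factor $n^{1/2-\varepsilon}$, with $\varepsilon$ arbitrarily small. The exponent $1/2$ in Theorem II.3 is therefore optimal.

*Remark II.2.* Both constants in (II.4) are attained, the first by the zero estimator and the second by ridge regression, $\psi(y)=y/2$. On these priors, no energy or penalty in the classes considered improves on those two estimators to first order. Yet by [1], penalized least squares with $\phi_{\mathsf{MMSE}}$ does at least as well as (II.3).

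## III. Worked examples

### A. Linear smoothers

For $D(y)=\mathbf Sy$, the quadratic choice gives $F_D(y)=\frac12\|y-\mathbf Sy\|^2$ up to a constant. Hence

$$\psi_D(y)=(\mathbf S+\mathbf S^T-\mathbf S^T\mathbf S)\,y .$$

This operator is symmetric, and it equals $\mathbf S$ when $\mathbf S$ is an orthogonal projection. For nonlinear $D$, the energy resembles the parameterization $\frac12\|y-D(y)\|^2$ of [6], [8]. The two opposite perturbations in (II.1) make the predicted copy independent of the copy seen by $D$, and the guarantee rests on this independence.

### B. Signals with a fading key

Fix $\varepsilon\in(0,1/4]$ and, for large $n$, put

$$d=\lceil n^{\varepsilon/2}\rceil,\qquad N=n-d,\qquad H=2\sqrt{\log n},\qquad b=\lceil\log_2n\rceil .$$

A *generator* is a map $G=(G_1,\dots,G_N)$ from $\{\pm1\}^d$ to $(\{\pm1\}^b)^N$. We draw the following independently:

- a uniform key $u\in\{\pm1\}^d$;
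- a uniform parameter $t\in[0,1]$;
- a vector $Z\sim\mathcal N(0,\mathbf I_N)$;
- an amplitude $a$, which equals $1$ with probability $1-2p$, equals $0$ with probability $p$, and is uniform on $(0,1)$ with probability $p$.

The signal consists of a short *header* and a long *body*:

$$X=(X_{\mathsf h},X_{\mathsf b})=\Big(aHu,\ \ \alpha(t)W+\sqrt{\beta(t)^2-1}\;Z\Big)\in\mathbb R^d\times\mathbb R^N. \tag{III.1}$$

The probability $p$, the functions $\alpha,\beta$ and the vector $W$ are chosen in one of two ways.

*The prior $P_n^{(1)}$.* Take $p=n^{\varepsilon-1/2}$, $\alpha(t)=tn^{-1/4}$ and $\beta=1$. Let $W_i$ be the first sign of $G_i(u)$. Then $\mathbb E\|X\|^2\sim\sqrt n/3$.

*The prior $P_n^{(2)}$.* Take $p=n^{\varepsilon-1/3}$, $\alpha(t)^2=1-pt$ and $\beta(t)^2=1+pt$. Cut $\mathbb R$ into $2^b$ intervals of equal standard Gaussian measure, labelled by $\{\pm1\}^b$. Using fresh independent randomness $\omega_i$, draw $W_i$ from the standard Gaussian law conditioned on the interval labelled $G_i(u)$. Our generators make each $G_i(u)$ uniform, so $W_i\sim\mathcal N(0,1)$ and $\mathbb E\|X\|^2\sim n$.

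An unrestricted denoiser reads $u$ from the header and regenerates $G(u)$. Essentially, it fails only on the rare event $a<1$.

Here is an informal account of why a gradient $\psi=\nabla g$ cannot do the same on $P_n^{(1)}$. Consider the mean of $g(Y)$ as a function of $(a,t)\in[0,1]^2$.

1) On the edge $a=1$, good denoising requires $\nabla g$ to point along the body. The mean of $g$ then grows by an amount of order $\sqrt n$ as $t$ goes from $0$ to $1$.
2) On the edge $a=0$, the key is absent and the body looks random. The mean of $g$ barely changes with $t$.
3) The two edges are only $H\sqrt d$ apart in $\mathbb R^n$. Between them, $\|\nabla g\|^2$ must therefore be of order at least $n/(H^2d)$.

The region between the edges has probability $p$. It contributes about $pn/(H^2d)\gg\sqrt n$ to the risk, which is more than the cost of giving up on the body altogether.

## IV. Discussion

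The two sides of the result point to the same cause. By part 2 of Theorem II.3, the gradient constraint is cheap whenever the variance of the denoiser's squared error is at most of the order of its mean. On the priors of Section III, efficient denoising is almost always accurate but occasionally fails completely. An unrestricted denoiser pays for these failures in proportion to their probability. A conservative one must also join the successful and the failing regimes by a single potential. The MMSE estimator escapes this difficulty because it can search through all keys, so it does not depend on the header.

The scope of the results should be kept in mind.

- Theorem II.3 compares $\psi_D$ with $D$ at noise variance $1+\delta$. We do not know whether the same exponent can be reached at equal noise levels.
- Theorem II.3 produces the form (I.2), and not necessarily the stronger form (I.1). The lower bounds apply to both.
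- The lower bounds concern mean square error and denoisers that are conservative on all of $\mathbb R^n$. They do not cover a gradient step followed by clipping, or a local solver whose output jumps between stationary points. Such maps are generally not conservative.
- Some hardness assumption is needed in setting 1 of Theorem II.5, since the MMSE estimator would violate (II.4) if it were tractable.

## V. Conclusion and perspectives

With unlimited computation, the variational form of a denoiser costs nothing [1]. With polynomial computation, and if one-way functions exist, even its weakest consequence, being a gradient, can cost a factor of nearly $\sqrt n$. Up to a small change of noise level and a negligible additive term, it never costs more than $O(\sqrt{n\log n})$, and it costs only a constant for denoisers with a bounded Lipschitz constant. A sound argument for energy-based denoisers can thus be based on the stability of the denoisers they replace. The form of the MMSE estimator alone does not provide one.

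Our priors were built for the purpose. It would be interesting to know whether the same obstruction arises in standard models with a computationally hard phase, such as spiked tensors with random parameters. Other open questions are whether the logarithm in Theorem II.3 is needed, and what guarantees the energy (II.1) offers as a regularizer for linear inverse problems.

## Appendix

For a random vector $\zeta$ we write $\|\zeta\|_{L^2}=(\mathbb E\|\zeta\|^2)^{1/2}$.

### A. Proofs of Lemma II.2 and Theorem II.3

*Proof of Lemma II.2:* In case 1, the function

$$g(y)=\sup_x\big\{\langle y,x\rangle-\tfrac12\|x\|^2-\phi(x)\big\}$$

is finite and convex, and $\psi(y)\in\partial g(y)$. Hence $g$ is locally Lipschitz and $\psi=\nabla g$ almost everywhere. Take $F=\frac12\|\cdot\|^2-g$.

In case 2, take $F(y)=\frac12\|y-\psi(y)\|^2+\phi(\psi(y))$. Wherever $\psi$ is differentiable, the chain rule and stationarity give $\nabla F(y)=y-\psi(y)$. ∎

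*Proof of Theorem II.3:* Substitute $z=y+\sqrt\delta\,\xi$ in (II.1). The argument of $\rho$ becomes $w=vy-z/\delta-D(z)$, and $z\sim\mathcal N(y,\delta\mathbf I)$. We may differentiate under the integral, because $\rho$ and $\nabla\rho$ are bounded and continuous in part 1, and by polynomial growth in part 2. Thus $F_D$ is $C^1$ and

$$\nabla F_D(y)=\mathbb E_\xi\Big[v\,\nabla\rho(w)+\frac{\xi}{\sqrt\delta}\,\rho(w)\Big]. \tag{A.1}$$

For the truncated choice, $|\rho|\le3A/2$ and $\|\nabla\rho\|^2\le nv+4A$. The integrand in (A.1) therefore has second moment at most $C\delta^{-3}n^2\log n$. It requires one call to $D$, which proves the claim about $q$ calls.

Now fix $x$, let $y=x+B$, and put

$$U=B+\sqrt\delta\,\xi,\qquad V=B-\xi/\sqrt\delta,\qquad r=D(x+U)-x .$$

The Gaussian vectors $U\sim\mathcal N(0,(1+\delta)\mathbf I)$ and $V\sim\mathcal N(0,v\mathbf I)$ are uncorrelated, hence independent. So $r$ is independent of $V$. Moreover $w=V-r$ and $\mathbb E\|r\|^2=R:=R_{1+\delta}(D,x)$.

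Let $F_x$ be the energy of the constant denoiser equal to $x$, so that $\nabla F_x(y)=\mathbb E_\xi\nabla\rho(V)$. Put $k=\rho(V-r)-\rho(V)$. Applying (A.1) to both $F_D$ and $F_x$, and using $\mathbb E_\xi V=B$, we obtain

$$x-\psi_D(y)=\mathbb E_\xi[\nabla\rho(V)-V]+v\,\mathbb E_\xi[\nabla\rho(V-r)-\nabla\rho(V)]+\delta^{-1/2}\,\mathbb E_\xi[\xi k].$$

The coordinates of $\xi$ are centered and orthonormal. By Bessel's inequality, $\|\mathbb E_\xi[\xi k]\|^2\le\mathbb E_\xi(k-c)^2$ for every constant $c$. Therefore

$$R_1(\psi_D,x)^{1/2}\le\|\nabla\rho(V)-V\|_{L^2}+v\|\nabla\rho(V-r)-\nabla\rho(V)\|_{L^2}+\sqrt{\operatorname{Var}(k)/\delta}. \tag{A.2}$$

In what follows, $h=\frac12\|V-r\|^2-\frac12\|V\|^2=\frac12\|r\|^2-\langle V,r\rangle$.

*Quadratic choice.* The first term of (A.2) vanishes and the second equals $v\sqrt R$. Here $k=h$, and independence gives $\operatorname{Var}(h)=vR+\frac14\operatorname{Var}(\|r\|^2)$. Squaring (A.2) and using $v\le2/\delta$ proves the first bound of part 2. If $D$ is $L$-Lipschitz, the Gaussian Poincaré inequality gives

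$$\operatorname{Var}(\|r\|^2)\le4(1+\delta)L^2R\le8L^2R,$$

and the second bound follows.

*Truncated choice.* Let $e=(\|V\|^2-nv)/2$, so that

$$\nabla\rho(V)=\theta'(e)V,\qquad \nabla\rho(V-r)=\theta'(e+h)(V-r).$$

We use the inequality $\mathbb P(|\chi^2_n-n|\ge2\sqrt{n\tau}+2\tau)\le2e^{-\tau}$ of [18, Lemma 1]. With $\tau=4\log n$ it gives $\mathbb P(|e|>A)\le2n^{-4}$. Since $\mathbb E\|V\|^4\le2n^2v^2$, the Cauchy–Schwarz inequality yields

$$\|\nabla\rho(V)-V\|_{L^2}^2\le\mathbb E\big[\|V\|^2\mathbf 1_{|e|>A}\big]\le2v/n .$$

Put $m=\min(A,|h|)$. The properties of $\theta$ give

$$|k|\le3m,\qquad\|\nabla\rho(V-r)-\nabla\rho(V)\|\le\|r\|+\|V\|\,m/A .$$

Furthermore,

$$m^2\le2\langle V,r\rangle^2+2\min\big(A,\tfrac12\|r\|^2\big)^2\le2\langle V,r\rangle^2+A\|r\|^2 .$$

Using independence and $A\ge4v$, we get

$$\mathbb Em^2\le(2v+A)R\le2AR,$$
$$\mathbb E\big[\|V\|^2m^2\big]\le2(n+2)v^2R+nvAR\le2nvAR .$$

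Inserting these bounds in (A.2),

$$R_1(\psi_D,x)^{1/2}\le\sqrt{2v/n}+\Big(v+v\sqrt{2nv/A}+3\sqrt{2A/\delta}\Big)\sqrt R .$$

Part 1 follows from the value of $A$ and from $v\le2/\delta$. ∎

### B. The generators and the unrestricted denoisers

*Generator for setting 1.* We use the theorem of Håstad, Impagliazzo, Levin and Luby [17]. If one-way functions secure against polynomial-size circuits exist, then for every polynomial output length there is a polynomial-time generator with the following property: every polynomial-size circuit family distinguishes its output from uniform with advantage smaller than any inverse polynomial.

Apply such a generator to the first $d-b$ signs of $u$ to obtain $N$ blocks of $b$ signs. Then multiply every block entrywise by the last $b$ signs of $u$. The result $G(u)$ is still pseudorandom, and each block is exactly uniform.

*Generator for setting 2.* Fix an integer $\ell>16/\varepsilon$. Let each of the $Nb\le n^2$ output signs be a product of $\ell$ entries of $u$, with indices drawn independently and uniformly.

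The product of $j\le\sqrt d$ given outputs is constant only if each index occurs an even number of times. In that case at least half of the $\ell j$ draws repeat an earlier one, an event of probability at most

$$2^{\ell j}(\ell j/d)^{\ell j/2}\le(4\ell/\sqrt d)^{\ell j/2}.$$

Since $n^2(4\ell/\sqrt d)^{\ell/2}\to0$, a union bound provides a choice of indices for which no nonempty product of at most $\sqrt d$ outputs is constant. Fix this choice. All these products are then centered, so any set of at most $\sqrt d$ output signs is uniformly distributed.

*Proof of (II.3):* Both denoisers return the header $y_{\mathsf h}$ unchanged, at a cost $sd\le2d$. Both compute $\hat u=\operatorname{sign}(y_{\mathsf h})$, which satisfies

$$\mathbb P(\hat u\ne u)\le2p+de^{-H^2/4}=2p+d/n=O(p).$$

The error pattern $(\hat u_ju_j)_j$ is independent of $u$, of the body, and of the noise on the body.

The denoiser $D_n^{(1)}$ projects $y_{\mathsf b}$ orthogonally onto the line spanned by the vector of first signs of $G(\hat u)$. Its error on the body consists of one noise coordinate and, if $\hat u\ne u$, a bias of norm at most $\|X_{\mathsf b}\|\le n^{1/4}$. Its risk is at most $2d+2+O(p\sqrt n)=O(n^\varepsilon)$. This holds for every generator $G$.

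The denoiser $D_n^{(2)}$ returns $\bar W(\hat u)$ on the body, where $\bar W(u):=\mathbb E(W|u)$. A standard Gaussian conditioned on an interval of length $l$ has variance at most $\min(1,l^2)\le\min(1,l)$. The bounded intervals of our partition have total length at most $2\sqrt{2b\log2}$, and there are two unbounded ones. Since $2^b\ge N$, it follows that $\mathbb E\|W-\bar W(u)\|^2=O(\sqrt{\log n})$, and hence

$$\mathbb E\|X_{\mathsf b}-\bar W(u)\|^2=O(pn).$$

Given any error pattern, $u$ and $\hat u$ are both uniform, so the conditional mean of $\|X_{\mathsf b}-\bar W(\hat u)\|^2$ is at most $4N$. The risk is therefore $O(pn)=O(n^{2/3+\varepsilon})$.

Both denoisers can be implemented by polynomial-size circuits, with negligible rounding error. In setting 2, their orders are at most $2\ell+1$ and $\ell b$ respectively. ∎

### C. Proofs of Theorems II.5 and II.6

Put $Q=4\,\mathbb E\|X\|^2$. If the risk of $\psi$ exceeds $\mathbb E\|X\|^2$, the claimed lower bounds hold. We may therefore assume that

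$$\mathbb E\|\psi(Y)\|^2\le Q. \tag{A.3}$$

Let $B'=(\sqrt{\beta^2-1}\,Z+B_{\mathsf b})/\beta$. This is a standard Gaussian vector independent of $(a,t,u,W,B_{\mathsf h})$, and

$$Y=Y_{a,t}:=\big(aHu+B_{\mathsf h},\ \alpha(t)W+\beta(t)B'\big).$$

Define the velocity of the body and its correlation with the denoiser:

$$T_t=\alpha'(t)W+\beta'(t)B',\qquad c_a(t)=\mathbb E\langle\psi_{\mathsf b}(Y_{a,t}),T_t\rangle .$$

For both priors and large $n$, we have $\mathbb E\|T_t\|^2\le Q$ and $\mathbb E\|T_t\|^4\le n^4$. By (A.3), $c_0$ and $c_1$ are integrable on $[0,1]$.

The first lemma is the only place where conservativity is used.

**Lemma A.1.** *Let $\psi$ be conservative and let $\chi\in C^1[0,1]$ vanish at $0$ and $1$. Then*

$$\Big|\int_0^1\chi\,(c_1-c_0)\,dt\Big|\le\|\chi'\|_\infty\,H\sqrt{d\;\mathbb E\|\psi(Y)\|^2/p}\,.$$

*Proof:* Write $\psi=\nabla g$ almost everywhere, with $g$ locally Lipschitz. For fixed $(u,W,B_{\mathsf h},B')$, the function $\gamma(a,t)=g(Y_{a,t})$ is Lipschitz on $[0,1]^2$. Integrating by parts in $t$,

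$$\int_0^1\chi(t)\,[\partial_t\gamma(1,t)-\partial_t\gamma(0,t)]\,dt=-\int_0^1\!\!\int_0^1\chi'(t)\,\partial_a\gamma(a,t)\,da\,dt .$$

Each $Y_{a,t}$ has a density. By Fubini's theorem, almost surely the chain rule applies almost everywhere on the square and on the edges $a=0$ and $a=1$. It gives

$$\partial_t\gamma=\langle\psi_{\mathsf b}(Y_{a,t}),T_t\rangle,\qquad |\partial_a\gamma|=|\langle\psi_{\mathsf h}(Y_{a,t}),Hu\rangle|\le H\sqrt d\,\|\psi(Y_{a,t})\| .$$

Take expectations, apply the Cauchy–Schwarz inequality, and use

$$p\iint\mathbb E\|\psi(Y_{a,t})\|^2\,da\,dt\le\mathbb E\|\psi(Y)\|^2 .$$

∎

The second lemma is the only place where the limits on computation are used.

**Lemma A.2.** *In either setting of Theorem II.5, assume (A.3) and let $|\chi|\le1$. For large $n$,*

$$\Big|\int_0^1\chi\,c_0\,dt\Big|\le4\sqrt{Q/p}\,.$$

*Proof:* Let $\mathbb E_0$ denote expectation given $a=0$. The integral equals $\mathbb E_0[\chi(t)\langle\psi_{\mathsf b}(Y),T_t\rangle]$. Let $\tilde{\mathbb E}$ denote the same expectation with $G(u)$ replaced by independent uniform signs. In both models the header is pure noise. We first claim that

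$$\tilde{\mathbb E}\,\big\|\tilde{\mathbb E}(T_t\,|\,Y,t)\big\|^2\le2 . \tag{A.4}$$

For $P_n^{(1)}$, the conditional mean has coordinates $n^{-1/4}\tanh(\alpha Y_{\mathsf b,i})$. The left side of (A.4) is thus at most $Nn^{-1/2}\max_t\alpha^2(1+\alpha^2)\le2$.

For $P_n^{(2)}$, the pair $(T_t,Y_{\mathsf b})$ is jointly Gaussian given $t$. Its cross-covariance is $(\alpha\alpha'+\beta\beta')\mathbf I=0$, so the conditional mean vanishes.

Consequently, every square integrable function $f$ of $Y$ satisfies

$$\big|\tilde{\mathbb E}[\chi(t)\langle f(Y),T_t\rangle]\big|\le\big(2\,\tilde{\mathbb E}\|f(Y)\|^2\big)^{1/2}. \tag{A.5}$$

*Setting 2.* Let $k=\lfloor n^{\varepsilon/5}\rfloor$. For large $n$ we have $2kb\le\sqrt d$, so any $2k$ blocks of $G(u)$ are independent and uniform. Both $\langle\psi_{\mathsf b}(Y),T_t\rangle$ and $\|\psi_{\mathsf b}(Y)\|^2$ are finite sums of integrable terms, each involving at most $2k$ blocks. Their expectations given $t$ therefore agree in the two models. Since $\mathbb E_0\|\psi\|^2\le Q/p$, the claim follows from (A.5).

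*Setting 1.* Let $\hat\psi$ be the circuit of Definition II.4. Then

$$\mathbb E_0\|\hat\psi-\psi\|^2\le1/p,\qquad \mathbb E_0\|\hat\psi\|^2\le4Q/p\le n^2 .$$

Replacing $\psi$ by $\hat\psi$ changes the integral by at most $\sqrt{Q/p}$. Next replace $\hat\psi$ by $f=\hat\psi\,\mathbf 1\{\|\hat\psi\|\le n^{10}\}$. By the inequalities of Hölder and Markov, this changes the integral by at most $n\cdot n\cdot(n^{-18})^{1/4}=o(1)$.

We claim that the expectations of $\chi(t)\langle f_{\mathsf b}(Y),T_t\rangle$ and of $\|f(Y)\|^2$ differ by $o(1)$ between the two models. Fix the auxiliary randomness $(t,\omega,B_{\mathsf h},B')$. The $i$-th coordinates of $Y_{\mathsf b}$ and $T_t$ are then functions of the $i$-th block of signs, described by tables with $2^b\le2n$ entries. The event that some entry exceeds $n$ in modulus contributes $o(1)$, by Gaussian tail bounds.

Outside this event, we hard-wire the rounded tables into a circuit. Each of the two statistics is then polynomially bounded, and is computed to within $o(1)$ by a polynomial-size circuit whose input is the string of signs. Comparing the output with a threshold is a polynomial-size test, so its advantage is smaller than any inverse polynomial. This bound is uniform in the tables and the threshold, because security holds against nonuniform circuits. Integrating over the threshold and the auxiliary randomness proves the claim.

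By (A.5), the integral is at most $(1+2\sqrt2)\sqrt{Q/p}+o(1)$ in modulus, which is at most $4\sqrt{Q/p}$ for large $n$. ∎

*Proof of Theorem II.5:* It remains to prove (II.4). Fix $\zeta\in C^1[0,1]$ with $0\le\zeta\le1$ and $\zeta(0)=\zeta(1)=0$. For $\chi(t)=\zeta(t)$ or $\chi(t)=t\zeta(t)$, the two lemmas give

$$\Big|\int_0^1\chi\,c_1\,dt\Big|\le C_\zeta\,H\sqrt{dQ/p}\,, \tag{A.6}$$

where $C_\zeta$ depends only on $\zeta$. Let $e(t)$ be the mean square error of $\psi$ on the body, given $a=1$ and $t$. The total risk is at least $(1-2p)\int_0^1\zeta e\,dt$.

*The prior $P_n^{(1)}$.* Here $X_{\mathsf b}=tT_t$ and $\|T_t\|^2=N/\sqrt n$, so

$$e(t)\ge t^2N/\sqrt n-2t\,c_1(t).$$

Since $Q=O(\sqrt n)$, the right side of (A.6) is $O(Hn^{1/2-\varepsilon/4})=o(\sqrt n)$. Taking $\chi(t)=t\zeta(t)$, we find that the risk is at least

$$\Big(\int_0^1t^2\zeta(t)\,dt-o(1)\Big)\sqrt n .$$

The integral can be made arbitrarily close to $1/3$ by the choice of $\zeta$.

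*The prior $P_n^{(2)}$.* Condition on $a=1$ and on $t$. Put $\tau=pt$ and

$$S=W/\alpha-B'/\beta=-(2/p)\,T_t .$$

Since $X_{\mathsf b}=\alpha W+\sqrt\tau Z$ and $B'=(\sqrt\tau Z+B_{\mathsf b})/\beta$, we have

$$\mathbb E\langle X_{\mathsf b},S\rangle=\frac N{1+\tau},\qquad\mathbb E\|S\|^2=\frac{2N}{1-\tau^2}.$$

Apply the inequality $\|z\|^2\ge\langle z,S\rangle-\frac14\|S\|^2$ to $z=X_{\mathsf b}-\psi_{\mathsf b}(Y)$. This gives

$$e(t)\ge\frac{N(1-2\tau)}{2(1-\tau^2)}+\frac2p\,c_1(t)\ge N\Big(\frac12-p\Big)+\frac2p\,c_1(t).$$

Since $Q=O(n)$, the right side of (A.6) divided by $p$ is $O(Hn^{1-5\varepsilon/4})=o(n)$. Taking $\chi=\zeta$, we find that the risk is at least

$$\Big(\frac12\int_0^1\zeta(t)\,dt-o(1)\Big)n .$$

The integral can be made arbitrarily close to $1$. ∎

*Proof of Theorem II.6:* Use $P_n^{(1)}$ and $D=D_n^{(1)}$, with $G$ drawn uniformly among all generators. By Appendix B, the upper bound holds for every $G$. It thus suffices to prove the lower bound on average over $G$, and from now on all expectations include this average.

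As before, we may assume (A.3). Lemma A.1 holds for each $G$, hence also on average by Jensen's inequality. Only Lemma A.2 needs a new argument.

Let $\hat\psi$ be the output of the conversion procedure, truncated as in setting 1. Each call to $D$ can be answered from one value of $G$. In the model $\tilde{\mathbb E}$, let the procedure use $G$, while the body is built from a fresh uniform string $\Sigma$. Then $G$ and the procedure's random choices are independent of $(Y,T_t,t)$, so (A.5) still applies.

Now draw an independent uniform key $u$, and overwrite the value $G(u)$ with $\Sigma$. This produces exactly the model $\mathbb E_0$. The two runs of the procedure coincide unless the first one requests $G(u)$. Since $u$ is independent of that run, this event has probability at most $2^{-d}\exp(n^{\varepsilon/3})$, which is smaller than any inverse polynomial.

The two polynomially bounded statistics in the proof of Lemma A.2 therefore have the same expectations in both models, up to $o(1)$. The conclusion of that lemma follows, and the proof of Theorem II.5 for $P_n^{(1)}$ applies unchanged. ∎
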